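\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\DNA}{\{A,C,G,T\}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Coding Near Capacity in Randomized Polynomial Time\\ for the Abstracted Nanopore Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hulett, Chandak and Wootters model a nanopore sequencer by a table $f$ that assigns a current level to each of the $4^k$ windows of $k$ bases. Their algorithm for the capacity $C_f$ takes time exponential in $4^k$, and their codes of rate $C_f-\eps$ take time exponential in $1/\eps$ to construct. We give a randomized construction that is polynomial in both parameters. For every $f$, it runs in time $\Ot(16^k/\eps^2)$ and with high probability produces a zero-error code of rate at least $C_f-\eps$. Encoding takes expected time $\Ot(16^k/\eps)$ per base. Decoding takes a constant number of word operations per base, and the decoder depends on $f$ only through the target rate. We also show that deciding whether $C_f=1$ is PSPACE-complete for balanced tables with two levels, and that under the randomized Exponential Time Hypothesis no algorithm approximates $C_f$ within $\eps$ in time $2^{O(k)}(1/\eps)^{o(1)}$.
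\end{abstract}

\section{Introduction}
A DNA storage system writes data into synthetic strands and retrieves it with a sequencer. A \emph{nanopore} sequencer does not observe individual bases. It measures a current determined by the $k$ consecutive bases inside the pore, so neighboring measurements interfere, and different strands may give the same measurements.

Hulett, Chandak and Wootters~\cite{HCW} isolated these two effects in a deterministic model. A mapping $f$ assigns one of $b$ current levels to each $k$-mer, and the channel applies $f$ to every window of the strand. The capacity $C_f$ is the exponential growth rate of the number of possible readouts. They prove two theorems about this channel. The first \cite[Theorem~2]{HCW} computes $C_f$ from a deterministic automaton with $2^{4^{k-1}}$ states. The second \cite[Theorem~6]{HCW} gives codes of rate $C_f-\eps$ with linear-time encoding and decoding, by tabulating all strands of some length $\ell$ proportional to $1/\eps$. The constant of proportionality depends on $f$. For example, when $b=2$ and $C_f=1$ their block length is $(k-1)/\eps$, and the preprocessing examines $4^{(k-1)/\eps}$ strands. They leave open whether $C_f$ can be computed or approximated efficiently.

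In both theorems the obstacle is that the readouts are described by a small \emph{nondeterministic} automaton, while the standard tools for counting and coding need a deterministic one. In this paper we code without determinizing. Our decoder hashes the readout one level at a time, and our encoder searches for a readout whose hash is the message. We prove that the search succeeds at every rate up to capacity, even if it keeps only polynomially many partial readouts and discards the others arbitrarily.

\textbf{Contributions.} Below, $\Ot(\cdot)$ hides factors polynomial in $k$ and $\log(1/\eps)$, and the failure probability is an arbitrarily small constant. The input $f$ has $4^k$ entries, so polynomial time means polynomial in $4^k$.
\begin{enumerate}
\item Our main result is in Section~\ref{sec:code} (Theorem~\ref{thm:main}). For every $f$, a randomized preprocessing step of time $\Ot(16^k/\eps^2)$ yields, unless it fails, a code of rate at least $C_f-\eps$ in which every message can be encoded and is decoded without error. On strands whose length $n$ is a multiple of a block length $\Ot(1/\eps)$, encoding takes expected time $\Ot(16^k/\eps)\cdot n$, and decoding takes time $O(n)$ with an absolute constant.
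\item The decoder is \emph{universal}. Given a target rate $R$, it is drawn in time polynomial in $k$ and $1/\eps$ without reading $f$, and for each $f$ with $C_f\ge R$ it supports rate $R-\eps$ with high probability (Theorem~\ref{thm:universal}). A decoder of size polynomial in $4^k$ and $1/\eps$ serves all such $f$ at once (Corollary~\ref{cor:all}).
\item In Section~\ref{sec:compute} we give a randomized algorithm that approximates $C_f$ within $\eps$ in time $\Ot(16^k/\eps^2)$ (Theorem~\ref{thm:approx}). We show that approximation cannot be avoided unless PSPACE is easy: deciding whether $C_f=1$ is PSPACE-complete for balanced mappings with $b=2$. Under the randomized Exponential Time Hypothesis, the polynomial dependence on $1/\eps$ cannot be avoided either (Theorem~\ref{thm:hard}).
\end{enumerate}

These gains have two costs. The preprocessing is Monte Carlo: if it fails, the encoder may be unable to encode some messages, although it never writes a strand that decodes incorrectly. Also, our encoder does more work per base than the table lookup of~\cite{HCW}. Section~\ref{sec:enum} shows that, if universality is given up, this work can be bounded independently of $\eps$ while the preprocessing stays polynomial.

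\subsection{Related Work}
The closest work is~\cite{HCW}, whose model and automaton we use. Other work on nanopore channels treats random noise, duplications and deletions~\cite{MDK,MVS,RW}, or adversarial edits~\cite{XC}. Those errors are absent from our model.

Coding for this channel is a problem of constrained coding. State splitting~\cite{ACH} and enumerative coding~\cite{Cover,Immink} approach the capacity of a constraint given by a deterministic automaton, and recent work on state splitting starts from the same kind of presentation~\cite{SSS}. For a fixed $f$, enumerative coding already has cost polynomial in $1/\eps$, but it works on the subset automaton, which may be exponential in $4^k$. We know of no earlier code for this channel whose cost is polynomial in both $4^k$ and $1/\eps$.

Arenas, Croquevielle, Jayaram and Riveros~\cite{ACJR} gave a randomized approximation scheme for the number of words of a given length accepted by a nondeterministic automaton. It is noted in \cite[Remark~4]{HCW} that this applies to strands of fixed length. Together with the standard bounds in Lemma~\ref{lem:count}, it already approximates $C_f$ in polynomial time. For fixed $b$, the running times stated in~\cite{MdC,VE} give $\Ot(64^k/\eps^2)$. So Theorem~\ref{thm:approx} contributes a smaller exponent and a short direct proof.

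The ingredients of our code have earlier sources. Letting the message be a hash of the written word goes back to coding for defective memories~\cite{KT}, and syndrome-trellis codes~\cite{FJF} invert such a hash by a trellis search. Trying several encodings and recording the choice is the idea of guided scrambling~\cite{FGKM}. Spinal codes~\cite{BIPS} combine a chain of pairwise independent hashes with a pruned tree search, the $M$-algorithm~\cite{AM}. There the encoder hashes, the decoder searches, the channel is memoryless, and the proved list size is exponential in a power of $1/\eps$. We exchange the two roles. Our analysis weights the list by an eigenvector, as is usual in constrained coding~\cite{ACH}, but the algorithm never computes that eigenvector.

Our PSPACE-hardness proof starts from a theorem of Kao, Rampersad and Shallit~\cite{KRS} on general automata. The authors of~\cite{HCW} suggested that the hardness of universality might carry over to their special automata, and we supply the reduction. Related problems for general sofic shifts are treated in~\cite{CF}.

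\section{The Abstract Nanopore Model}
Logarithms are to base $2$. Let $\Sigma=\{0,\dots,b-1\}$, where $2\le b\le 4^k$.

\begin{definition}[\cite{HCW}]
Let $f:\DNA^k\to\Sigma$. The \emph{readout} of a strand $s=s_0\cdots s_{n-1}$ is the word $f^*(s)\in\Sigma^{n-k+1}$ whose level at position $i$ is $f(s_i\cdots s_{i+k-1})$. If $N_m$ is the number of readouts of length $m$, with $N_0=1$, the \emph{capacity} is $C_f=\lim_{m\to\infty}\frac1m\log N_m\in[0,2]$. The mapping is \emph{balanced} if all levels have equally many preimages.
\end{definition}

A \emph{zero-error code} of length $n$ and rate $K/n$ has an encoder, possibly randomized, that turns each message in $\{0,1\}^K$ into a strand $s$ of length $n$, and a decoder that always recovers the message from $f^*(s)$.

Let $Q=\DNA^{k-1}$ and $w=|Q|=4^{k-1}$. The \emph{automaton of $f$} has state set $Q$ and, for each $k$-mer $u$, a transition labeled $f(u)$ from the first $k-1$ bases of $u$ to the last $k-1$. For $S\subseteq Q$ and a word $c$, let $S\cdot c$ be the set of endpoints of paths that start in $S$ and have label $c$. Thus $c$ is a readout if and only if $Q\cdot c\neq\emptyset$.

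Throughout, $0<\eps,\delta\le 1/2$, and $\delta$ is a failure probability. The notation $\Ot(\cdot)$ hides factors polynomial in $k$, $\log(1/\eps)$ and $\log\log(1/\delta)$. We count operations on a RAM with words of $O(k+\log(n/\eps)+\log\log(1/\delta))$ bits, where arithmetic and drawing a random word have unit cost. Rates $R$ are dyadic rationals that fit in a word.

\section{Bounding the Number of Readouts}\label{sec:bound}
The special feature of the automaton of $f$ is that every state reaches every state in exactly $k-1$ steps. We draw two consequences. Write $\lambda=2^{C_f}$, and let $F_m(S)$ be the number of $c\in\Sigma^m$ with $S\cdot c\ne\emptyset$, so that $F_m(Q)=N_m$. The first lemma is a standard multiplicativity argument.

\begin{lemma}\label{lem:count}
For all $m\ge0$ and all nonempty $S\subseteq Q$,
\[ \lambda^m\le N_m\le\lambda^{m+k-1} \qquad\text{and}\qquad F_{m+k-1}(S)\ge N_m. \]
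\end{lemma}
\begin{proof}
The case $m=0$ is clear, so let $m\geq 1$. A substring of a readout is a readout, so $N_{tm}\le N_m^t$. Concatenating $t$ strands of length $m+k-1$ shows that strands of length $t(m+k-1)$ have at least $N_m^t$ different readouts. Letting $t\to\infty$ gives the two bounds on $N_m$. Finally, any path can be preceded by a path of length $k-1$ that starts in $S$. So every readout of length $m$ is a suffix of a word counted by $F_{m+k-1}(S)$.
\end{proof}

The second lemma gives each set of states a weight that measures how many continuations it has. Although there are $2^w$ sets, the nonzero weights differ by a factor of at most $w$.

\begin{lemma}\label{lem:weight}
There is a function $v:2^Q\to[0,1]$ with $v(\emptyset)=0$ and $v(Q)=1$ such that every nonempty $S$ satisfies
\[ v(S)\ge \frac1w \qquad\text{and}\qquad \sum_{a\in\Sigma}v(S\cdot a)=\lambda\, v(S). \]
\end{lemma}
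\begin{proof}
Let $G_S(z)=\sum_{m\ge0}F_m(S)z^m$, so $G_\emptyset=0$. By Lemma~\ref{lem:count}, these series converge for $0<z<1/\lambda$, and $G_Q(z)\to\infty$ as $z\uparrow1/\lambda$. For nonempty $S$,
\[ G_S(z)=1+z\sum_{a\in\Sigma} G_{S\cdot a}(z) \qquad\text{and}\qquad z^{k-1}G_Q(z)\le G_S(z)\le G_Q(z), \]
where the lower bound is again Lemma~\ref{lem:count}. Choose a sequence $z\uparrow 1/\lambda$ along which all the finitely many ratios $G_S(z)/G_Q(z)$ converge, and call the limits $v(S)$. Dividing both relations by $G_Q(z)$ and passing to the limit gives the identity, and $1\ge v(S)\ge\lambda^{-(k-1)}\ge1/w$.
\end{proof}

\section{Computing the Capacity}\label{sec:compute}
Both our capacity algorithm and our encoder search for a readout with a prescribed hash. Fix a length $\ell\ge1$ and a rate $R\in[0,2]$, and set
\[ r_j=\lfloor Rj\rfloor-\lfloor R(j-1)\rfloor\in\{0,1,2\},\qquad P=16\ell,\qquad B=2wP,\qquad \nu=\lceil\log(16\ell b^2B^2)\rceil. \]
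We split a message $y\in\{0,1\}^{\lfloor R\ell\rfloor}$ as $y_1\cdots y_\ell$ with $y_j\in\{0,1\}^{r_j}$. We call the elements of $\{0,1\}^\nu$ \emph{registers} and identify them with integers.

\begin{definition}[Hash Chain]
A \emph{hash chain} is a sequence $H=(h_1,\dots,h_\ell)$ of independent random functions
\[ h_j:\{0,1\}^\nu\times\Sigma\to\{0,1\}^\nu\times\{0,1\}^{r_j}, \]
each of which takes independent uniform values at any two distinct inputs. For a register $x_0$ and a word $c=c_1\cdots c_\ell$, let $(x_j,y_j)=h_j(x_{j-1},c_j)$ for $j=1,\dots,\ell$, and put $D_H(x_0,c)=y_1\cdots y_\ell$.
\end{definition}

We use the family of Dietzfelbinger~\cite{Dietz}: if $\alpha,\beta$ are independent and uniform in $\{0,\dots,2^{p+q}-1\}$, then $z\mapsto\lfloor((\alpha z+\beta)\bmod 2^{p+q})/2^p\rfloor$ maps any two distinct $p$-bit inputs to independent uniform $q$-bit outputs. Since $\nu=O(k+\log \ell)$, each $h_j$ is drawn, stored and evaluated at constant cost.

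\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{a mapping $f$, a hash chain $H$, a message $y=y_1\cdots y_\ell$}
$L_0\leftarrow$ the list of pairs $(x,Q)$ for $x=0,\dots,P-1$\;
\For{$j=1,\dots,\ell$}{
  \ForEach{entry $(x,S)$ of $L_{j-1}$ and level $a$ with $S\cdot a\ne\emptyset$}{
    $(x',y')\leftarrow h_j(x,a)$\;
    \lIf{$y'=y_j$}{record the \emph{survivor} $(x',S\cdot a)$, with its level $a$ and parent $(x,S)$}
  }
  $L_j\leftarrow$ the first $B$ survivors of step $j$, or all of them if there are fewer\;
}
\lIf{$L_\ell$ is empty}{\Return{failure}}
follow parents from an entry of $L_\ell$ to obtain a register $x_0<P$ and a readout $c$\;
\Return{$x_0$ and a strand $s$ of length $\ell+k-1$ with $f^*(s)=c$}\;
\caption{Search for a readout with hash $y$}\label{alg:search}
\end{algorithm}
\medskip

The idea of the analysis is that the total weight of the list has no downward drift when $R\le C_f$. Pruning is harmless because, by Lemma~\ref{lem:weight}, any full list is heavy.

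\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} runs in time $O(16^k\ell^2)$, and any output $(x_0,s)$ satisfies $D_H(x_0,f^*(s))=y$. For every $f$ and $y$, over the choice of $H$:
\begin{enumerate}
\item if $R\le C_f$, it fails with probability at most $1/8$;
\item if $R\ge C_f+(2k+6+\log\ell)/\ell$, it succeeds with probability at most $1/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an entry $(x,S)$, all nonempty sets $S\cdot a$ can be found in total time $O(w)$, by bucketing the $4|S|$ transitions out of $S$ by label and removing repeated endpoints. So each step takes time $O(wB)=O(16^k\ell)$. Along a chain of parents the sets are $S_j=Q\cdot c_1\cdots c_j\neq\emptyset$. To find $s$, choose a state in $S_\ell$ and repeatedly step back to a state of $S_{j-1}$ along a transition labeled $c_j$. This takes time $O(w\ell)$. The identity $D_H(x_0,c)=y$ holds by construction.

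\emph{Part 1.} Let $\mathcal G_j$ be the event that within each of $L_0,\dots,L_j$ the entries have distinct registers. The event $\mathcal G_0$ always holds. On $\mathcal G_{j-1}$, step $j$ evaluates $h_j$ at no more than $bB$ inputs, which are distinct and are determined by $h_1,\dots,h_{j-1}$. Two of them receive the same register with probability $2^{-\nu}$. Hence
\begin{equation}\label{eq:collide}
1-\Pr[\mathcal G_\ell]\le\ell(bB)^22^{-\nu}\le1/16.
\end{equation}

Take $v$ from Lemma~\ref{lem:weight}, and define
\[ \theta_j=2^{\lfloor Rj\rfloor-Rj}\in(1/2,1],\qquad \Psi_j=\theta_j\sum_{(x,S)\in L_j}v(S),\qquad Z_j=P-\min(\Psi_j,P). \]
Then $Z_0=0$, and $Z_\ell=P$ if the algorithm fails. Let $U_j$ be defined like $\Psi_j$, but with the sum over all survivors of step $j$. If no survivor is discarded, then $\Psi_j=U_j$. Otherwise $L_j$ has $B$ entries, each with a nonempty set, and $\Psi_j\ge B/(2w)=P$. In both cases
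\begin{equation}\label{eq:prune}
\Psi_j\ge\min(U_j,P).
\end{equation}

Now fix $h_1,\dots,h_{j-1}$ for which $\mathcal G_{j-1}$ holds, and take expectations over $h_j$. The pairs examined in step $j$ survive pairwise independently, each with probability $2^{-r_j}$. Since $\theta_j2^{-r_j}=\theta_{j-1}2^{-R}$, Lemma~\ref{lem:weight} gives
\[ \mu:=\E[U_j]=\theta_j2^{-r_j}\sum_{(x,S)\in L_{j-1}}\sum_{a\in\Sigma} v(S\cdot a)=2^{C_f-R}\,\Psi_{j-1}\ge\Psi_{j-1}. \]
Moreover $\Var(U_j)\le\mu$, because $U_j$ is a sum of pairwise independent variables with values in $[0,1]$. Let $\psi=\min(\Psi_{j-1},P)\le\mu$ and $U'=(\psi/\mu)U_j$, with $U'=0$ if $\mu=0$. Then
\[ U'\le U_j,\qquad \E[U']=\psi,\qquad \Var(U')\le\psi\le P. \]
By~\eqref{eq:prune}, $0\le Z_j\le P-\min(U',P)\le|P-U'|$. Therefore
\[ \E[Z_j^2]\le(P-\psi)^2+\Var(U')\le Z_{j-1}^2+P. \]
Averaging over $h_1,\dots,h_{j-1}$ and using $\mathcal G_j\subseteq\mathcal G_{j-1}$, we obtain
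\[ \E[Z_j^2\mathbf 1_{\mathcal G_j}]\le\E[Z_{j-1}^2\mathbf 1_{\mathcal G_{j-1}}]+P. \]
Thus $\E[Z_\ell^2\mathbf 1_{\mathcal G_\ell}]\le\ell P$, and the probability that $\mathcal G_\ell$ holds and the algorithm fails is at most $\ell P/P^2=1/16$. Adding~\eqref{eq:collide} proves Part~1.

\emph{Part 2.} For fixed $x_0$ and $c$, the string $D_H(x_0,c)$ is uniform. By a union bound and Lemma~\ref{lem:count}, the probability that some $x_0<P$ and some readout $c$ hash to $y$ is at most
\[ P\,N_\ell\,2^{-\lfloor R\ell\rfloor}\le 32\,\ell\cdot4^{k-1}\cdot2^{-(R-C_f)\ell}\le1/8. \qedhere \]
\end{proof}

The search therefore has a threshold at the capacity, and we can locate it.

\begin{theorem}\label{thm:approx}
There is a randomized algorithm that, given $f$, $\eps$ and $\delta$, runs in time $\Ot(16^k\eps^{-2}\log(1/\delta))$ and outputs $R\in[0,2]$ such that $C_f-\eps\le R\le C_f$ with probability at least $1-\delta$.
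\end{theorem}
\begin{proof}
Let $\eta$ be the power of two in $(\eps/4,\eps/2]$, and let $\ell$ be the least positive integer with $\eta\ell\ge2k+6+\log\ell$. Then $\ell=O((k+\log(1/\eps))/\eps)$. To test a rate, run Algorithm~\ref{alg:search} at that rate on the all-zero message with $O(\log(\log(2/\eps)/\delta))$ independent hash chains, and accept if most runs succeed.

Perform a binary search on the multiples of $\eta$ in $[0,2+\eta]$, treating $0$ as accepted and $2+\eta$ as rejected. After $O(\log(1/\eps))$ tests, it finds an accepted $\rho$ such that $\rho+\eta$ is rejected. By Lemma~\ref{lem:search}, a Chernoff bound and a union bound, with probability at least $1-\delta$ every accepted rate is below $C_f+\eta$ and every rejected rate is above $C_f$. In that case $C_f-2\eta<\rho-\eta<C_f$. We output $\max(\rho-\eta,0)$.
\end{proof}

\subsection{Complexity of the Capacity Problem}
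We next show that a nanopore channel with two levels and a window of logarithmic size can simulate an arbitrary automaton. In this subsection, automata are nondeterministic and all their states are initial and accepting. An automaton is \emph{universal} if every word labels a path.

\begin{lemma}\label{lem:sim}
Let $\mathcal A$ be an automaton with alphabet $\{0,1\}^g$, $g\geq1$, and nonempty state set $V$. Let $M=\max(5,\lceil\log|V|\rceil)$ and $k=2M+3g+2$. In time $2^{O(k)}$ one can construct a balanced $f:\DNA^k\to\{0,1\}$ such that:
\begin{enumerate}
\item if $\mathcal A$ is universal, then $C_f=1$;
\item if $\mathcal A$ rejects a word of length $t$, then $C_f\le1-2^{-m}/m$, where $m=t(M+3g)+M+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
View each base as a pair consisting of a \emph{data} bit and a \emph{control} bit. We first describe the channel on bi-infinite strands. A \emph{run} of a binary sequence is a finite maximal constant interval, and a \emph{marker} is a run of the data of length exactly $M$. Fix a surjection $\{0,1\}^M\to V$. The \emph{state} of a marker is the image of its $M$ control bits.

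For a letter $a\in\{0,1\}^g$, let $\langle a\rangle$ be the sequence obtained by replacing each $0$ by $1,2$ and each $1$ by $2,1$. Its terms sum to $3g$. A marker is \emph{linked} to the previous marker, with label $a$, if the lengths of the data runs between them form the sequence $\langle a\rangle$. It is \emph{faulty} if it is linked with some label $a$, but $\mathcal A$ has no transition labeled $a$ from the state of the previous marker to its own state. The output is the data sequence with the second bit of every faulty marker flipped.

Whether position $i$ is flipped is determined by positions $i-M-3g-2$ through $i+M-1$. These cover two markers, the $3g$ positions between them, and one more position at each end. So the output at $i$ is a fixed function $f$ of this window of $k$ bases, and $f$ can be tabulated in time $2^{O(k)}$. The readouts of $f$ are exactly the finite substrings of outputs. Complementing all data bits preserves markers and faults and complements the output, so $f$ is balanced.

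\emph{Part 1.} Given a binary word $c$, take the data to be $c$ with zeros on both sides. Its finitely many markers split into maximal linked chains. The labels along a chain form a word, and this word labels a path of $\mathcal A$. Markers are disjoint, so we can choose the control bits to make the states of the markers follow these paths. No marker is then faulty, and $c$ appears in the output. Hence every word is a readout, and $C_f=1$.

\emph{Part 2.} Only interior bits of markers are flipped. So the runs of the output are the runs of the data, except that each faulty marker is split into runs of lengths $1,1,M-2$. Suppose $\mathcal A$ rejects $a_1\cdots a_t$. Let $c$ be a word of length $m$ made of alternating blocks of zeros and ones with lengths
\[ 1,\ M,\ \langle a_1\rangle,\ M,\ \dots,\ \langle a_t\rangle,\ M,\ 1. \]
Suppose $c$ appears in an output. All its blocks other than the first and last are then runs of that output. The $t+1$ runs of length $M$ are too long to be pieces of a split marker, so they are markers that are not faulty. No faulty marker lies between two of them, since it would leave a run of length $M-2\notin\{1,2,M\}$. So the data and the output agree from the first of these markers to the last, and the markers are linked with labels $a_1,\dots,a_t$. As none is faulty, their states form a path labeled $a_1\cdots a_t$, a contradiction. Thus $N_m\le2^m-1$, and Lemma~\ref{lem:count} gives $C_f\le\frac1m\log(2^m-1)\le1-2^{-m}/m$.
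\end{proof}

The randomized form of the Exponential Time Hypothesis~\cite{IP} states that, for some $\sigma>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\sigma n})$.

\begin{theorem}\label{thm:hard}
Consider balanced mappings $f:\DNA^k\to\{0,1\}$ given as tables, with $k$ part of the input.
\begin{enumerate}
\item Deciding whether $C_f=1$ is PSPACE-complete.
\item Under the randomized Exponential Time Hypothesis, there is a constant $\gamma>0$ such that no bounded-error randomized algorithm, given $f$ and $\eps$, approximates $C_f$ within $\eps$ in time $2^{O(k)}\eps^{-\gamma}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} By \cite[Lemma~3]{HCW}, or by Lemma~\ref{lem:count}, $C_f=1$ if and only if the automaton of $f$ is universal. Universality is PSPACE-complete for binary automata in which all states are initial and accepting \cite[Lemma~6 of the arXiv version]{KRS}. This gives membership. Hardness follows from Lemma~\ref{lem:sim} with $g=1$, for which $4^k=O(|V|^4)$.

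\emph{Part 2.} Let $\varphi$ be a 3-CNF with $n\ge2$ variables and with between $1$ and $O(n^3)$ clauses. Put $g=\lceil\log n\rceil+1$. Divide the variables into $t=\lceil n/(g-1)\rceil$ groups of size $g-1$, adding unused variables if needed. Call a letter of $\{0,1\}^g$ a \emph{reset} if it begins with $1$. Otherwise, read its last $g-1$ bits as an assignment to a group.

Let $\mathcal A$ have states $(\kappa,i)$, where $\kappa$ is a clause and $0\le i\le t$. On a reset, any state may move to any state $(\kappa,0)$. On any other letter $a$, the state $(\kappa,t)$ has a loop, and for $1\le i\le t$ the state $(\kappa,i-1)$ moves to $(\kappa,i)$ if assigning $a$ to group $i$ makes no literal of $\kappa$ true.

If $\varphi$ is satisfiable, then $\mathcal A$ rejects a reset followed by the $t$ letters of a satisfying assignment. If $\varphi$ is unsatisfiable, then every word labels a path. Indeed, stay in some state $(\kappa,t)$ until the first reset. At each reset, look at the following letters, stopping after $t$ of them, at the next reset, or at the end of the word. Extend them to a full assignment, and move to $(\kappa,0)$ for a clause $\kappa$ that this assignment falsifies.

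Now apply Lemma~\ref{lem:sim}. We have $M,k=O(\log n)$, and the rejected word has length $t+1=O(n/\log n)$, so $m\le Kn$ for an absolute constant $K$. Therefore $C_f=1$ if $\varphi$ is unsatisfiable, and $C_f\le1-2^{-2Kn}$ otherwise. Accuracy $\eps=2^{-2Kn-2}$ separates the two cases. An algorithm as in the statement would thus decide 3-SAT in time $n^{O(1)}2^{2K\gamma n}$, which contradicts the hypothesis for $\gamma=\sigma/(4K)$.
\end{proof}

\begin{remark}
The question whether $C_f=\log b$ is raised in~\cite{HCW} for both $b=2$ and $b=4$, and the two cases differ. For $b=4$ it asks whether a one-dimensional cellular automaton is surjective, which Sutner~\cite{Sutner} showed to be decidable in quadratic time.
\end{remark}

\section{Coding Schemes}\label{sec:code}
A single hash chain can encode any given message with good probability. To encode every message, we draw several chains and use a short header to tell the decoder which one was used.

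\subsection{``Hash'' Encoding}
The header must be readable without knowing $f$. We achieve this by storing each header bit in whether two current levels are equal.

\begin{theorem}\label{thm:universal}
Let $k,b,\eps,\delta$ and $R\in(0,2]$ be given, and write $\Lambda=\log(1/\delta)$. There are a block length
\[ n_0=O\!\left(\frac k\eps\log\frac{k\Lambda}\eps\right) \]
and a randomized algorithm that outputs a decoder in time $O(n_0(n_0+\Lambda))$, without access to any mapping. For every $f:\DNA^k\to\Sigma$ with $C_f\ge R$, with probability at least $1-\delta$, this decoder belongs to a zero-error code for $f$ of rate at least $R-\eps$, at all lengths $n$ divisible by $n_0$, such that:
\begin{enumerate}
\item decoding takes time $O(n)$;
\item every message is encoded in expected time $O(16^kn_0\cdot n)$, or deterministically in time $O(16^kn_0(n_0+\Lambda)\cdot n)$.
\end{enumerate}
All hidden constants are absolute.
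\end{theorem}
\begin{proof}
For a length $\ell$, let $P=16\ell$ as before, let $T$ be the least power of two with $T\ge4\ell+2\Lambda$, and let $t=\lceil\log(TP)\rceil$. Choose the least positive integer $\ell$ with
\begin{equation}\label{eq:ell}
\eps\ell\ge2k(t+2)+1.
\end{equation}
Since $t=O(\log(\ell+\Lambda))$, we have $\ell=O(\frac k\eps\log\frac{k\Lambda}\eps)$. Set $n_0=k(t+1)+\ell+k-1$, which lies between $\ell$ and $2\ell$. The preprocessing draws independent hash chains $H_1,\dots,H_T$ of length $\ell$ and rate $R$, in time $O(T\ell)$.

Fix $f$ with $C_f\ge R$. By Lemma~\ref{lem:search}, each chain makes Algorithm~\ref{alg:search} fail on a given $y\in\{0,1\}^{\lfloor R\ell\rfloor}$ with probability at most $1/8$. The probability that at least half of the chains do so is at most $2^T8^{-T/2}=2^{-T/2}\le4^{-\ell}\delta$. There are at most $4^\ell$ strings $y$. So with probability at least $1-\delta$, more than half of the chains succeed on every $y$. Assume that this happens.

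\emph{Encoding.} Since $C_f>0$, there are $k$-mers $u_0,u_1$ with $f(u_0)\ne f(u_1)$, and they can be found in time $O(4^k)$. Cut the message into pieces of $\lfloor R\ell\rfloor$ bits. For each piece $y$, run Algorithm~\ref{alg:search} until some chain $H_i$ returns a pair $(x_0,s)$. Write $(i,x_0)$ as bits $z_1\cdots z_t$, and output the block
\[ u_0\,u_{z_1}\cdots u_{z_t}\,s \]
of length $n_0$. Trying the chains in order takes at most $T$ runs, and drawing them at random takes at most two runs in expectation. Each run costs $O(16^k\ell^2)$, which gives the stated times.

\emph{Decoding.} Number the positions of the readout from $0$ at the start of a block. For $1\le j\le t$, we have $z_j=0$ exactly when the levels at positions $0$ and $jk$ are equal. This determines $i$ and $x_0$. The $\ell$ levels starting at position $k(t+1)$ form $f^*(s)$, and the decoder outputs $D_{H_i}(x_0,f^*(s))=y$. All the windows used lie inside the block, and each level costs $O(1)$ operations.

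\emph{Rate.} Using $R\le2$, $n_0-\ell\le k(t+2)$ and~\eqref{eq:ell},
\[ \frac{\lfloor R\ell\rfloor}{n_0}\ge R-\frac{R(n_0-\ell)+1}{n_0}\ge R-\frac{2k(t+2)+1}{\ell}\ge R-\eps. \qedhere \]
\end{proof}

Choosing $R$ with the algorithm of Section~\ref{sec:compute} gives our main result.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given any $f:\DNA^k\to\Sigma$, $\eps$ and $\delta$, runs in time $\Ot(16^k\eps^{-2}\log(1/\delta))$ and with probability at least $1-\delta$ outputs a zero-error code of rate at least $C_f-\eps$, defined for all lengths $n$ divisible by a block length $\Ot(1/\eps)$. Decoding takes time $O(n)$. Every message is encoded in expected time $\Ot(16^k\eps^{-1})\cdot n$, or deterministically in time $\Ot(16^k\eps^{-2}\log(1/\delta))\cdot n$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:approx} with $\eps/2$ and $\delta/2$. Except with probability $\delta/2$, its output satisfies $C_f-\eps/2\le R\le C_f$. If $R=0$, the code with one message suffices. Otherwise apply Theorem~\ref{thm:universal} with $R$, $\eps/2$ and $\delta/2$.
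\end{proof}

Since the costs grow slowly with $1/\delta$, we can also afford a union bound over all mappings.

\begin{corollary}\label{cor:all}
Given $k,b,\eps$ and $R\in(0,2]$, one can draw a decoder in time $\Ot(\eps^{-2}+4^k\eps^{-1})$ that, with probability at least $1-2^{-4^k}$, belongs to a zero-error code of rate at least $R-\eps$ simultaneously for every $f:\DNA^k\to\Sigma$ with $C_f\ge R$. The block length is $\Ot(1/\eps)$, decoding takes time $O(n)$, and encoding takes expected time $\Ot(16^k\eps^{-1})\cdot n$.
\end{corollary}
\begin{proof}
There are $b^{4^k}$ mappings. Apply Theorem~\ref{thm:universal} with $\delta=(2b)^{-4^k}$, for which $\Lambda\le(2k+1)4^k$.
\end{proof}

\subsection{``Enumerative'' Encoding for Very Small $\eps$}\label{sec:enum}
In~\cite{HCW}, the hidden constant in the encoding time may depend on $f$, whereas in Theorem~\ref{thm:main} it also depends on $\eps$. For constant $\delta$, we can bound the cost per base by a function of $k$ alone and still keep the preprocessing polynomial in $4^k$ and $1/\eps$. If $\eps\ge2^{-w}$, Theorem~\ref{thm:main} already does this. If $\eps<2^{-w}$, there are fewer than $1/\eps$ subsets of $Q$, so we can afford classical enumerative coding with rounded counts~\cite{Cover,Immink}. Its decoder depends on $f$. We recall the argument.

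Let $\ell=\lceil2k/\eps\rceil$. Put $E_0(S)=F_0(S)$, and for $1\le m\le\ell$ let $E_m(S)$ be $\sum_aE_{m-1}(S\cdot a)$ rounded down to $\lceil\log\ell\rceil+2$ significant bits. These tables take polynomial time to build. Each rounding keeps at least a fraction $1-1/(2\ell)$, so $F_m(S)/2\le E_m(S)\le F_m(S)$.

A message is an integer $0\le I<E_\ell(Q)$, and the encoder starts with $S=Q$. With $m$ levels left to write and $I<E_m(S)$, it chooses the least $a$ with $I<\sum_{a'\le a}E_{m-1}(S\cdot a')$. It subtracts the terms with $a'<a$ from $I$ and replaces $S$ by $S\cdot a$. At the end $I=0$, and a strand is found by stepping backwards as in Lemma~\ref{lem:search}. The decoder recomputes the sets and adds the same terms in reverse order.

By Lemma~\ref{lem:count}, every nonzero $E_m(S)$ is within a factor $2w$ of $\lambda^m$. So each step involves only a known range of $O(k+\log\ell)$ bit positions of $I$, and the cost is $O(4^k)$ word operations per base. A block of $\ell+k-1$ bases carries $\lfloor\log E_\ell(Q)\rfloor\ge C_f\ell-2$ bits, so the rate is at least $C_f-2k/\ell\ge C_f-\eps$.

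\section{Conclusion}
For the abstract nanopore channel, exact computation of the capacity is PSPACE-hard, yet codes within $\eps$ of capacity can be built and used in randomized time polynomial in $4^k$ and $1/\eps$. Several questions remain. Can the preprocessing be made deterministic, or its success certified? Can the factor $16^k$ be reduced to the input size $4^k$? Finally, one wrong level can corrupt the rest of a block in our scheme, and it would be useful to have a universal decoder that tolerates substitution and synchronization errors.

\end{document}
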